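# On the Limits of Exploiting Decision Dependence in Distributional Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision-dependent ambiguity sets make distributionally robust optimization more realistic and harder to solve. We show, in two settings, that no efficient algorithm can beat the worst-case guarantee of a suitable decision-independent model unless P = NP.

The first setting has a nonnegative, convex, piecewise-linear cost, and decisions move the ambiguity set of each marginal distribution through affine parameters. To every continuous family of convex ambiguity sets with bounded first moments we attach an index $\gamma$. A decision-independent model on coupled potential outcomes underestimates the cost by at most the factor $\gamma$, for any number of marginals, and achieving an approximation ratio below $\gamma$ is NP-hard. With continuous decisions and separable cost, $\gamma$ is the exact approximation threshold for each fixed mean–variance family, and for each fixed polyhedral family with affine bounds or full-support members.

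The second setting is facility location with nonnegative demand, mean–variance ambiguity, and no shortage penalty. If openings raise each mean by at most a fraction $\rho_\mu$ and lower each variance by at most a fraction $\rho_\sigma$, the worst-case loss from ignoring them is exactly the factor $(1+\rho_\mu)^2/(1-\rho_\sigma)$. Improving this factor is NP-hard. A randomized polynomial-time algorithm comes arbitrarily close to it when $\rho_\mu+4\rho_\sigma\ge3$. Without capacities, we determine the approximation threshold for all parameter values.

## 1. Introduction

Distributionally robust optimization (DRO) evaluates a decision against the worst distribution in an ambiguity set. When prices or facility openings change demand, this set should move with the decision, and convexity is usually lost.

Rahimian and Mehrotra (2026) asked whether this dependence is essential or a matter of modeling taste, what is lost by ignoring it, and how its benefit trades off against computation. Their evidence was experimental, and they left the theory of postdecision disappointment open.

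We give worst-case answers with exact constants. In the continuous models we study, part of the dependence can be absorbed into a decision-independent model by changing the random variables. It is NP-hard to improve on the resulting guarantee by any fixed amount. In facility location, the same is true of the model that simply ignores the dependence.

### 1.1. Representative Applications

#### 1.1.1. Multiproduct Newsvendor Problem

A retailer chooses order quantities $q_j$ and demand-shaping actions, such as promotions, subject to linear constraints. The mean and variance of each demand $\xi_j$ are affine in these actions. The retailer pays the cost of the actions and the mismatch cost
$$\sum_j\big[o_j(q_j-\xi_j)_++b_j(\xi_j-q_j)_+\big].$$
Sections 2–4 cover this model. They do not cover recourse in which a price multiplies realized sales.

#### 1.1.2. Facility Location Problem

A firm opens a set $S\subseteq[n]$ of at most $d$ locations. Location $i$ can ship up to $C_i\in(0,\infty]$ units to each customer $j$, at unit margin $w_{ij}\ge0$. Demand $\xi$ at customer $j$ yields the profit
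$$\pi_j(S,\xi)=\max\Big\{\sum_{i\in S}w_{ij}t_i:\ \sum_{i\in S}t_i\le\xi,\ 0\le t_i\le C_i\Big\}.$$
Openings change the moments of demand:
$$\mu_j(S)=\bar\mu_j\Big(1+\sum_{i\in S}u^\mu_{ij}\Big),\qquad \sigma_j^2(S)=\bar\sigma_j^2\Big(1-\sum_{i\in S}u^\sigma_{ij}\Big).$$
Here $\bar\mu_j,\bar\sigma_j>0$, the impact parameters are nonnegative, $\sum_iu^\mu_{ij}\le\rho_\mu$, and $\sum_iu^\sigma_{ij}\le\rho_\sigma<1$. The firm maximizes
$$W(S)=\sum_j\inf\big\{\mathbb E\,\pi_j(S,\xi):\ \xi\ge0,\ \mathbb E\xi=\mu_j(S),\ \operatorname{Var}\xi\le\sigma_j^2(S)\big\}.\tag{1}$$
This is the model of Basciftci et al. (2021) and Rahimian and Mehrotra (2026), taken with a cardinality budget, an exact mean, a variance bound, support $\mathbb R_+$, and no shortage penalty. Throughout, we write
$$\kappa=\frac{(1+\rho_\mu)^2}{1-\rho_\sigma}.$$

### 1.2. Contributions

- For nonnegative convex piecewise-linear cost and ambiguity on the marginals, we construct a decision-independent model whose error is governed by one index $\gamma$. The bound does not grow with the number of marginals, and it allows coupled recourse and integer decisions (Theorem 1).
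- For every ambiguity family satisfying (A1)–(A2) below, no convex approximation has a smaller worst-case error, and every approximation ratio below $\gamma$ is NP-hard (Theorem 2). This gives exact thresholds for the continuous, separable problems of Corollary 1. Theorem 3 evaluates or bounds $\gamma$ for standard families.
- For model (1), ignoring dependence loses exactly the factor $\kappa$ in the worst case (Theorem 4). Beating it is NP-hard even when a decision-independent optimum is supplied (Theorem 5).
- We give matching randomized algorithms for (1) when $\rho_\mu+4\rho_\sigma\ge3$, and for all parameters when capacities are infinite (Theorem 6).

### 1.3. Literature Review

#### 1.3.1. Decision-Dependent Uncertainty

Reformulations and exact methods were developed by Luo and Mehrotra (2020), Basciftci et al. (2021), Noyan et al. (2022), and Kang and Bansal (2025). Nohadani and Sharma (2018) proved NP-hardness for robust linear optimization with decision-dependent sets. Anagnostides et al. (2026) studied the complexity of performatively stable points.

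Writing endogenous uncertainty as a function of decisions and exogenous noise is an established idea; see Bazotte et al. (2026). Miller et al. (2021) used location–scale families to obtain sufficient conditions for convexity. These are the closest precedents for Section 3.

#### 1.3.2. Marginal Problems and Approximation

Lemma EC.1 is a form of the duality for distributions with given marginals (Meilijson and Nádas 1979, Natarajan et al. 2009). We use the moment bounds of Scarf (1958). Our rounding analysis bounds a correlation gap in the sense of Agrawal et al. (2012). Without dependence or capacities, the threshold for (1) is $1-1/e$ (Cornuéjols et al. 1977, Feige 1998).

Both hardness proofs start from Moshkovitz and Raz (2010). The last step of Theorem 2 turns a failure of convexity into NP-hardness. It adapts Feige's partition systems, and we claim no novelty for that technique. Lemma EC.3 uses expander concatenation, as in Moshkovitz (2014).

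#### 1.3.3. Distinguishing Features of This Work

The cited work on decision dependence gives sufficient conditions for tractability, or hardness for an entire problem class. We treat each ambiguity family separately and identify a decision-independent model that meets the computational limit. To our knowledge, Theorems 4–6 are the first approximation guarantees and thresholds for (1).

### 1.4. Organization

Section 2 states the general problem, and Section 3 gives the decision-independent model. Section 4 shows that its guarantee is optimal. Section 5 treats facility location, and Section 6 concludes. Proofs are in the Electronic Companion (EC).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_K$ for the probability simplex, and $e_k$ for a unit vector. For a vector $b$, let $b(S)=\sum_{i\in S}b_i$ and $b(x)=\sum_ib_ix_i$. ETH denotes the exponential time hypothesis. In computational statements, all data are rational.

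## 2. Problem Formulation

### 2.1. Ambiguity Families

An *ambiguity family* assigns to each $y$ in a rational polytope $\mathcal Y$ a set $\mathcal P(y)$ of distributions on $\mathbb R^{n_\xi}$. Let $\mathcal H$ be the class of nonnegative functions that are maxima of finitely many affine functions, and put
$$R_y(h)=\sup_{P\in\mathcal P(y)}\mathbb E_P\,h(\xi).$$
We assume the following throughout Sections 2–4.

**A1 (Convex Sets).** Each $\mathcal P(y)$ is nonempty and convex, and $\mathbb E_P\|\xi\|$ is bounded uniformly over $y$ and $P\in\mathcal P(y)$.

**A2 (Continuity).** For each $h\in\mathcal H$, the map $y\mapsto R_y(h)$ is continuous.

A *polyhedral family* has a fixed support of $N$ points and nonempty sets $\mathcal P(y)=\{p\in\Delta_N:Gp\le\vartheta(y)\}$, where $\vartheta$ is polynomial.

A *mean–variance family* on $\mathbb R$ or on $\mathbb R_+$ has parameters
$$y=(\mu,v)\in[\bar\mu,(1+\rho_\mu)\bar\mu]\times[(1-\rho_\sigma)\bar\sigma^2,\bar\sigma^2],$$
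with $\bar\mu,\bar\sigma>0$. The set $\mathcal P(y)$ contains all laws on that support with mean $\mu$ and variance at most $v$.

### 2.2. Recourse Function

Let $\mathcal X\subset\mathbb R^n$ be compact, and let $y_1,\dots,y_m$ be affine maps from $\mathcal X$ into $\mathcal Y$. We study
$$v^*=\min_{x\in\mathcal X}f(x),\qquad f(x)=\sup\big\{\mathbb E\,h(x,\xi_1,\dots,\xi_m):\operatorname{law}(\xi_j)\in\mathcal P(y_j(x)),\ j\in[m]\big\}.\tag{2}$$
The total cost $h\ge0$ is a maximum of finitely many affine functions of $(x,\xi)$. This includes nonnegative costs from complete fixed linear recourse with a right-hand side affine in $(x,\xi)$.

The cost is *separable* if $h=\sum_jh_j(x,\xi_j)$, with each $h_j\ge0$ given by a list of affine pieces. A *$\beta$-approximation* receives a tolerance $\varepsilon>0$ and returns $x\in\mathcal X$ with $f(x)\le\beta v^*+\varepsilon$. In complexity statements the family is fixed, while $\mathcal X$, $m$, the maps $y_j$, and $h$ form the input.

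## 3. A Decision-Independent Model

Choose *anchors* $y^1,\dots,y^K\in\mathcal Y$. Let $\zeta^k$ be the outcome that would occur under parameter $y^k$. We allow any dependence among these potential outcomes and let the decision interpolate between them. For $\alpha\in\Delta_K$, define
$$\bar R_\alpha(h)=\sup\Big\{\mathbb E\,h\Big(\sum_k\alpha_k\zeta^k\Big):\operatorname{law}(\zeta^k)\in\mathcal P(y^k),\ k\in[K]\Big\}.$$

**Definition 1.** The *dependence index* $\gamma\in[1,\infty]$ is the least constant such that
$$R_{\sum_k\alpha_ky^k}(h)\le\gamma\,\bar R_\alpha(h)$$
for all finite sets of anchors, all weights $\alpha$, and all $h\in\mathcal H$.

Call the anchors *$\eta$-faithful* if every $y\in\mathcal Y$ can be written as $\sum_k\alpha_ky^k$ with $\bar R_\alpha(h)\le(1+\eta)R_y(h)$ for all $h\in\mathcal H$. For fixed anchors, consider
$$\bar v=\min\Big\{\bar f(x,\alpha):\ x\in\mathcal X,\ \alpha_j\in\Delta_K,\ \sum_k\alpha_{jk}y^k=y_j(x),\ j\in[m]\Big\},\tag{3}$$
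where
$$\bar f(x,\alpha)=\sup\Big\{\mathbb E\,h\Big(x,\sum_k\alpha_{1k}\zeta_1^k,\dots,\sum_k\alpha_{mk}\zeta_m^k\Big):\operatorname{law}(\zeta_j^k)\in\mathcal P(y^k)\Big\}.$$
The ambiguity set in (3) does not depend on $(x,\alpha)$, and the objective is convex.

**Theorem 1.** *Suppose that $\gamma<\infty$. Every feasible point of (3) satisfies $f(x)\le\gamma\bar f(x,\alpha)$. If the anchors are $\eta$-faithful, every optimal solution $(\hat x,\hat\alpha)$ of (3) satisfies*
$$f(\hat x)\le\gamma\bar v\le(1+\eta)\gamma\,v^*.$$

**Remark 1.** Suppose that the true law of each $\xi_j$ under decision $x$ lies in $\mathcal P(y_j(x))$. Then (2) has nonpositive postdecision disappointment, which is out-of-sample cost minus in-sample cost. By Theorem 1, the disappointment of (3) is at most $(\gamma-1)\bar v$.

**Proposition 1.**

*(a) The vertices of $\mathcal Y$ are $0$-faithful for mean–variance families and for polyhedral families with affine $\vartheta$.*

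*(b) If every set of a polyhedral family contains a distribution of full support, then $\eta$-faithful anchors exist for every $\eta>0$.*

*(c) In these cases, with fixed anchors, separable cost, and a polytope $\mathcal X$, problem (3) can be solved to any additive tolerance in polynomial time.*

## 4. Optimality of the Decision-Independent Model

### 4.1. The Approximation Threshold

**Theorem 2.** *Fix any family satisfying (A1)–(A2), and let $1\le\beta<\gamma$.*

*(a) There is an instance of (2) on a simplex for which no convex function $\tilde f$ satisfies $\tilde f\le f\le\beta\tilde f$.*

*(b) Computing a $\beta$-approximation is NP-hard, even for separable cost on a product of simplices. Under ETH, it cannot be done in time $2^{n^{1-\delta}}$ times a polynomial in the input size, for any $\delta>0$.*

A decision-independent model with convex cost and convex constraints has a convex objective, even after auxiliary variables are minimized out. Part (a) therefore shows that no such model approximates $f$ within a better factor than $\gamma$ on all instances. Part (b), Theorem 1, and Proposition 1 give the following.

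**Corollary 1.** *Fix a family covered by Proposition 1(a) or (b). For separable cost and a polytope $\mathcal X$, every ratio above $\gamma$ is achieved in polynomial time by a decision-independent DRO model. Every ratio below $\gamma$ is NP-hard.*

If $\gamma=1$ and $0$-faithful anchors exist, (3) is an exact reformulation, so the dependence is only a modeling choice. If $\gamma>1$, problem (2) has no polynomial-time approximation scheme unless P = NP.

### 4.2. The Index of Standard Families

Let $\Lambda\in[1,\infty]$ be the least constant with $R_y(h)\le\Lambda R_{y'}(h)$ for all $y,y'\in\mathcal Y$ and $h\in\mathcal H$. Thus $\Lambda=1$ means that the parameter has no effect on any cost in $\mathcal H$.

**Theorem 3.**

*(a) Ignoring dependence, by replacing each $\mathcal P(y)$ with $\operatorname{conv}\bigcup_{y'}\mathcal P(y')$, multiplies $f$ by a factor between $1$ and $\Lambda$. Moreover, $\gamma\le\Lambda$.*

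*(b) Suppose that all distributions are supported on one finite set $\Xi$. Then $\gamma=1$ if and only if $\Lambda=1$. If every point of $\Xi$ is a vertex of $\operatorname{conv}\Xi$, then $\gamma=\Lambda$.*

*(c) For the mean–variance family on $\mathbb R$,*
$$\gamma=\frac{(1+\sqrt{1-\rho_\sigma})^2}{4\sqrt{1-\rho_\sigma}}.$$

*(d) For the mean–variance family on $\mathbb R_+$, with $c=\bar\sigma/\bar\mu$,*
$$\frac{\kappa+c^2}{1+c^2}\le\gamma\le\kappa.$$

*(e) Let $\mathcal P(y)$ be the Euclidean Wasserstein ball of order $p\in[1,\infty)$ around the law of $\xi^0+By$, where $\xi^0$ is bounded. Let its radius $\varrho(y)>0$ be continuous, with convex envelope $\check\varrho$. Then $\gamma=\sup_y(\varrho(y)/\check\varrho(y))^p$.*

By part (b), every nontrivial dependence on a fixed finite support is hard. If the scenarios are in convex position, simply ignoring the dependence has the best guarantee available in polynomial time.

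Parts (c) and (d) show how much the support matters. Take $\rho_\mu=\rho_\sigma=0.7$. On $\mathbb R$, the threshold is about $1.09$ and does not involve the mean. On $\mathbb R_+$, it approaches $\kappa\approx9.63$ as $c\to0$.

## 5. Facility Location with Location-Dependent Demand

Model (1) has binary decisions, a profit objective, and a single constraint, so it needs different arguments. Fix $\rho_\mu$ and $\rho_\sigma$. Let $W^*$ be the optimal value, and let $W_0$ be the objective with all impact parameters set to zero.

**Theorem 4.** *For every $S$, we have $W_0(S)\le W(S)\le\kappa W_0(S)$. Hence every maximizer of $W_0$ earns at least $W^*/\kappa$. For every $\varepsilon>0$, there is an instance in which every decision-independent ambiguity set admits an optimal solution earning at most $(1/\kappa+\varepsilon)W^*$.*

Thus the price of ignoring dependence is the largest factor by which openings can raise the signal-to-noise ratio $\mu^2/\sigma^2$.

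**Theorem 5.** *Let $\kappa>1$ and $\varepsilon>0$. It is NP-hard to find a feasible $S$ with $W(S)\ge(1/\kappa+\varepsilon)W^*$, even if a maximizer of $W_0$ is supplied. Under ETH, this cannot be done in time $2^{n^{1-\delta}}$ times a polynomial in the input size, for any $\delta>0$.*

Complete enumeration examines at most $2^n$ sets. Under ETH, any fixed improvement on the decision-independent guarantee therefore needs a nearly linear exponent as well.

Maximizing $W_0$ is itself NP-hard, so one might expect a further loss in polynomial time. Under strong dependence, or without capacities, the two losses need not multiply.

**Theorem 6.** *Fix $\varepsilon>0$. A randomized polynomial-time algorithm finds a feasible set of expected value at least $(\alpha^*-\varepsilon)W^*$ in each of the following cases:*

*(a) $\rho_\mu+4\rho_\sigma\ge3$, with $\alpha^*=1/\kappa$;*

*(b) all capacities are infinite, with $\alpha^*=\min\{1-1/e,\ 1/(1+\rho_\mu)\}$.*

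*In both cases, achieving $\alpha^*+\varepsilon$ is NP-hard.*

Part (b) has a transition at $\rho_\mu=1/(e-1)\approx0.58$. Below it, dependence does not worsen the classical ratio. Above it, the best efficient guarantee is that of an exact decision-independent solution.

## 6. Conclusion

For the problems of Corollary 1 and for model (1), a decision-independent model has a guarantee that no polynomial-time algorithm can improve unless P = NP. The gain from modeling dependence exactly can be large, but under ETH it cannot be secured in time $2^{n^{1-\delta}}$.

These are worst-case statements, and they are consistent with the gains that Rahimian and Mehrotra (2026) observed on planar instances. Three cases remain open: the exact polynomial-time constant for finite capacities when $\rho_\mu+4\rho_\sigma<3$, planar instances, and recourse whose cost coefficients depend on the decision.

# Electronic Companion

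## EC.1. Proofs of Section 3

**Lemma EC.1.** *Let $\mathcal Q_1,\dots,\mathcal Q_J$ be nonempty convex sets of laws with uniformly bounded first moments. Let*
$$H(\xi)=\max_{0\le i\le I}\Big(b_i+\sum_ja_{ij}^\top\xi_j\Big),\qquad b_0=0,\quad a_{0j}=0.$$
*There are numbers $b_{ij}$ with $\sum_jb_{ij}=b_i$ and $b_{0j}=0$ such that the functions $h_j(\xi_j)=\max_i(b_{ij}+a_{ij}^\top\xi_j)$ satisfy*
$$\sup\{\mathbb EH:\operatorname{law}(\xi_j)\in\mathcal Q_j,\ j\in[J]\}=\sum_j\sup_{Q\in\mathcal Q_j}\mathbb E_Qh_j.$$
*In particular, $h_j\in\mathcal H$ and $H\le\sum_jh_j$.*

*Proof.* For $\nu\in\Delta_{I+1}$, let $s_j(\nu)$ be the supremum of $\mathbb E[a_{\iota j}^\top\xi_j]$ over random pairs with $\iota\sim\nu$ and $\operatorname{law}(\xi_j)\in\mathcal Q_j$. This function is finite. It is concave because such pairs can be mixed.

The left side equals $\sup_\nu[b^\top\nu+\sum_js_j(\nu)]$. For one inequality, let $\iota$ index a maximizing piece. For the other, join the pairs $(\iota,\xi_j)$ conditionally independently given $\iota$.

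The convex functions $-s_j$ have the same domain. Hence the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar 1970, Theorem 16.4). This gives vectors $b^j=(b_{ij})_i$ summing to $b$ such that
$$\sup_\nu\Big[b^\top\nu+\sum_js_j(\nu)\Big]=\sum_j\sup_\nu\big[(b^j)^\top\nu+s_j(\nu)\big]=\sum_j\sup_{Q\in\mathcal Q_j}\mathbb E_Qh_j.$$
Finally, subtract $b_{0j}$ from every entry of $b^j$. These shifts sum to zero, so they preserve both identities. ∎

*Proof of Theorem 1.* Fix a feasible $(x,\alpha)$. Let $\mathcal Q_j$ be the set of attainable laws of $\sum_k\alpha_{jk}\zeta_j^k$. It is convex by (A1). Any coupling of laws from these sets lifts to the potential outcomes, by drawing each $(\zeta_j^k)_k$ from its conditional law given its weighted sum. Lemma EC.1, applied to $h(x,\cdot)$ with a zero piece added, therefore gives
$$\bar f(x,\alpha)=\sum_j\bar R_{\alpha_j}(h_j),\qquad h(x,\cdot)\le\sum_jh_j.$$
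Consequently, $f(x)\le\sum_jR_{y_j(x)}(h_j)\le\gamma\bar f(x,\alpha)$.

Next, fix $x$ and choose weights $\alpha_j$ as in the definition of faithfulness. Apply the lemma to the sets $\mathcal P(y_j(x))$, obtaining functions $h_j'$. Then
$$\bar f(x,\alpha)\le\sum_j\bar R_{\alpha_j}(h_j')\le(1+\eta)\sum_jR_{y_j(x)}(h_j')=(1+\eta)f(x).$$
Minimizing over $x$ completes the proof. ∎

We will use a *thinning* inequality for both mean–variance families. Let $t\ge1$. Keep $\xi$ with probability $1/t$, and otherwise replace it by its mean. This divides the variance by $t$. Since $h\ge0$,
$$R_{(\mu,v/t)}(h)\le R_{(\mu,v)}(h)\le t\,R_{(\mu,v/t)}(h).\tag{4}$$
Rescaling $\xi$ and using the Lipschitz continuity of $h$ now gives (A2). For polyhedral families, (A2) follows from Hoffman's error bound, which makes $\mathcal P(y)$ continuous in the Hausdorff metric.

*Proof of Proposition 1.* (a) Write $y=\sum_k\alpha_ky^k$. In the mean–variance case, the law of $\sum_k\alpha_k\zeta^k$ belongs to $\mathcal P(y)$, because variance is a convex function of a random variable. In the affine polyhedral case, let $\zeta^k\sim p^k$. Then $p=\sum_k\alpha_kp^k\in\mathcal P(y)$, and convexity gives $\mathbb Eh(\sum_k\alpha_k\zeta^k)\le\mathbb E_ph$.

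(b) By continuity and compactness, there is $\tau>0$ such that each $\mathcal P(y')$ contains a vector $p^0$ with all entries at least $\tau$. Let $\delta=\eta/(1+\eta)$. Take $y$ and $y'$ so close that their sets are within $\delta\tau$ in the maximum norm.

For $p'\in\mathcal P(y')$, some $p\in\mathcal P(y)$ is within $\delta\tau$ of $(1-\delta)p'+\delta p^0$. Hence $p\ge(1-\delta)p'$, and $R_{y'}(h)\le(1+\eta)R_y(h)$. Convexity also gives $\bar R_\alpha(h)\le\sum_k\alpha_kR_{y^k}(h)$. The vertices of a sufficiently fine rational triangulation are therefore $\eta$-faithful.

(c) The supremum separates over $j$. For a polyhedral family, each block has $N^K$ scenarios and a polyhedral ambiguity set. Dualizing gives a linear program of polynomial size.

For a mean–variance family, consider a block cost $\max_i(b_i(x)+a_i\xi)$. Replace each $\zeta^k$ by its conditional mean given the maximizing piece. The worst-case cost becomes
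$$\max\Big\{\sum_i\nu_ib_i(x)+\sum_{i,k}\alpha_ka_iz_{ik}:\ \nu\text{ a probability vector},\ \sum_iz_{ik}=\mu^k,\ \sum_i\frac{z_{ik}^2}{\nu_i}\le(\mu^k)^2+v^k\Big\},$$
with $z\ge0$ on $\mathbb R_+$. Thus (3) is a bilinear saddle-point problem over a polytope and a compact conic-quadratic set. The ellipsoid method solves it to any additive tolerance in polynomial time. ∎

## EC.2. Proofs of Section 4

A *label cover* instance has vertex sets $U$ and $V$, label sets $\Sigma$ and $\Gamma$, and a distribution on edges $e=(u,v)$. Each edge carries a map $\Pi_e:\Sigma\to\Gamma$. The value is the largest probability, over labelings of the vertices, that $\Pi_e$ maps the label of $u$ to the label of $v$.

**Fact** (Moshkovitz and Raz 2010). *For every $\delta_0>0$, a 3SAT formula of size $N$ can be mapped in polynomial time to a label cover instance with $N^{1+o(1)}$ equally likely edges and constant-size label sets. Its value is $1$ if the formula is satisfiable and at most $\delta_0$ otherwise.*

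ETH excludes time $2^{o(N)}$ for such formulas (Impagliazzo et al. 2001).

*Proof of Theorem 2.* Since $\beta<\gamma$, there are anchors, positive weights $\alpha$, and a function $h(\xi)=\max_i(b_i+a_i^\top\xi)$ with a zero piece such that
$$R_{\sum_k\alpha_ky^k}(h)>\beta\bar R_\alpha(h).$$
Apply Lemma EC.1 to $H(\zeta)=h(\sum_k\alpha_k\zeta^k)$ and the sets $\mathcal P(y^k)$. With the resulting numbers $b_{ik}$, define for $w\in\Delta_K$
$$G(w,\xi)=\max_i\Big(\sum_kw_k\frac{b_{ik}}{\alpha_k}+a_i^\top\xi\Big),\qquad \phi(w)=R_{\sum_kw_ky^k}\big(G(w,\cdot)\big).$$
The function $G$ is nonnegative and jointly convex. Also $G(\alpha,\cdot)=h$, and $\alpha_kG(e_k,\cdot)$ is the $k$th function of the lemma. Hence
$$\phi(\alpha)>\beta\Phi,\qquad\text{where }\Phi=\sum_k\alpha_k\phi(e_k).\tag{5}$$
By (A1)–(A2), $\phi$ is jointly continuous in $w$, the anchors, and the coefficients of $G$. We can therefore make $\alpha$ and these data rational while keeping (5) and the zero piece.

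(a) Take $f=\phi$. A convex $\tilde f$ as in the statement would give $\phi(\alpha)\le\beta\tilde f(\alpha)\le\beta\Phi$, contradicting (5).

(b) Choose $\varepsilon>0$ with $\phi(\alpha)>\beta\Phi+3\varepsilon$. By continuity and compactness, there is $M>0$ with
$$\phi(w)\ge\phi(\alpha)-\varepsilon-M\|w-\alpha\|^2\qquad\text{for all }w\in\Delta_K.$$
Take a label cover instance with $\delta_0=\varepsilon/M$. The decision $x$ consists of a distribution $x_u$ on $\Sigma$ for each $u\in U$. For $v\in V$, draw an edge $e=(u,v)$ at $v$ and a label $\ell\sim x_u$, and let $q_v(x)$ be the law of $\Pi_e(\ell)$. This vector is linear in $x$.

Draw $g:\Gamma\to[K]$ with independent values distributed as $\alpha$, and put
$$w_{v,g}(x)=\sum_{t\in\Gamma}q_v(x)_t\,e_{g(t)}.$$
For each pair $(v,g)$, create a block with parameter $\sum_kw_{v,g}(x)_ky^k$. Its cost is $G(w_{v,g}(x),\xi)$, weighted by the probability of the pair. Then $f(x)=\mathbb E_{v,g}\,\phi(w_{v,g}(x))$. Independence gives $\mathbb E_g\|w_{v,g}-\alpha\|^2\le\|q_v\|^2$, so
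$$f(x)\ge\phi(\alpha)-\varepsilon-M\,\mathbb E_v\|q_v(x)\|^2.\tag{6}$$

If the value is $1$, a satisfying labeling makes every $q_v$ a unit vector, and its cost is $\Phi$. A $\beta$-approximation then returns $x$ with $f(x)<\phi(\alpha)-2\varepsilon$. By (6), $\mathbb E_v\|q_v(x)\|^2>\delta_0$.

If the value is at most $\delta_0$, take any $x$. Draw the label of each $u$ from $x_u$, and give each $v$ its most likely label under $q_v$. This shows that $\mathbb E_v\|q_v\|^2\le\mathbb E_v\|q_v\|_\infty\le\delta_0$.

Computing $\mathbb E_v\|q_v\|^2$ at the output thus decides satisfiability. There are $N^{1+o(1)}$ decision variables, which gives the ETH statement. ∎

*Proof of Theorem 3.* (a) Split $h(x,\cdot)$ by Lemma EC.1 for the sets $\mathcal P(y_j(x))$. The enlarged objective is at most $\sum_j\sup_yR_y(h_j)\le\Lambda f(x)$, and it is at least $f(x)$.

For the second claim, let $y=\sum_k\alpha_ky^k$ and split $h(\sum_k\alpha_k\zeta^k)$ into functions $h_k$. Setting all arguments equal gives $h\le\sum_kh_k$. Hence
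$$R_y(h)\le\sum_kR_y(h_k)\le\Lambda\sum_kR_{y^k}(h_k)=\Lambda\bar R_\alpha(h).$$

(b) Suppose that $\gamma=1$. Fix $h\in\mathcal H$ and $\varepsilon>0$, and let $g=h+\varepsilon\|\cdot\|^2$. On the finite set $(\Xi+\Xi)/2$, the function $g$ agrees with a member of $\mathcal H$, namely the maximum of zero and its supporting affine functions there. Strict convexity and finiteness give $\tau\in(0,1/2]$ with
$$g\Big(\frac{\xi+\xi'}2\Big)\le\Big(\frac12+\tau\Big)g(\xi)+\Big(\frac12-\tau\Big)g(\xi')\qquad\text{for all }\xi,\xi'\in\Xi.$$
Since $\gamma=1$, the function $\varphi(y)=R_y(g)$ satisfies the same inequality for all $y,y'\in\mathcal Y$.

Averaging over the two orders shows that $\varphi$ is midpoint convex, and hence convex by continuity. Along any segment, at a point of differentiability, the two orders force the derivative to vanish. So $\varphi$ is constant. Letting $\varepsilon\to0$ gives $\Lambda=1$. The converse follows from (a).

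Now let $\Xi$ be in convex position, and fix $h\in\mathcal H$ and $t\in(0,1)$. For each $\omega\in\Xi$, choose an affine $\ell_\omega$ that vanishes at $\omega$ and is positive on the rest of $\Xi$. For large $M$, the function
$$h_M=\max_{\omega\in\Xi}\big(h(\omega)-M\ell_\omega\big)_+$$
equals $h$ on $\Xi$ and vanishes at $(1-t)\xi+t\xi'$ for all distinct $\xi,\xi'\in\Xi$. Thus $h_M((1-t)\xi+t\xi')\le h(\xi')$, and Definition 1 yields
$$R_{(1-t)y+ty'}(h)\le\gamma R_{y'}(h).$$
Letting $t\to0$ gives $\Lambda\le\gamma$.

(c) Let the anchors be $(\mu^k,v^k)$, with weighted average $(\mu,v)$, and put $s=\sum_k\alpha_k\sqrt{v^k}$. The attainable laws of $\sum_k\alpha_k\zeta^k$ are exactly those with mean $\mu$ and variance at most $s^2$. One inclusion is Minkowski's inequality. For the other, take $\zeta^k=\mu^k+\sqrt{v^k}Z$ with a common $Z$.

By (4), $R_{(\mu,v)}(h)\le(v/s^2)\bar R_\alpha(h)$. For $h=(\xi-\mu-Q)_+$, Scarf's bound gives $R_{(\mu,v)}(h)=(\sqrt{v+Q^2}-Q)/2$. The ratio therefore tends to $v/s^2$ as $Q\to\infty$.

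Let $[s_0,s_1]$ be the range of the standard deviation. Then
$$v\le(s_0+s_1)s-s_0s_1\le\frac{(s_0+s_1)^2}{4s_0s_1}s^2.$$
Equality holds for weights proportional to $s_1$ and $s_0$ on the endpoints $s_0$ and $s_1$. Substituting $s_0/s_1=\sqrt{1-\rho_\sigma}$ gives the formula.

(d) Let $Z\ge0$ have mean $1$ and variance at most $c^2/\kappa$. Then $\mu^kZ$ is feasible at every anchor. Hence $\bar R_\alpha(h)\ge R_{(\mu,\mu^2c^2/\kappa)}(h)$. Since $v\le\mu^2c^2$, inequality (4) gives $\gamma\le\kappa$.

For the lower bound, put weight $1-t$ on $(\bar\mu,\bar\sigma^2)$ and weight $t$ on $(\mu',v')=((1+\rho_\mu)\bar\mu,(1-\rho_\sigma)\bar\sigma^2)$. Take $h=(1-\xi/\delta)_+$ with $0<\delta<t\mu'$. A two-point law with an atom at zero gives $R_{(\mu,v)}(h)\ge v/(v+\mu^2)$.

The interpolated outcome is below $\delta$ only if the second potential outcome is below $\delta/t$. Cantelli's inequality therefore gives
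$$\bar R_\alpha(h)\le\frac{v'}{v'+(\mu'-\delta/t)^2}.$$
Letting $\delta\to0$ and then $t\to0$ yields $\gamma\ge(\kappa+c^2)/(1+c^2)$.

(e) Members of the ball are laws of $\xi^0+By+D$ with $\mathbb E\|D\|^p\le\varrho(y)^p$. Keeping $D$ with probability $t^{-p}$ shows that dividing the radius by $t\ge1$ lowers $R_y(h)$ by at most the factor $t^p$. With the Lipschitz continuity of $h$, this also gives (A2).

Let $\bar\varrho=\sum_k\alpha_k\varrho(y^k)$. Using a common $\xi^0$ and proportional displacements, the interpolated outcomes fill the ball of radius $\bar\varrho\ge\check\varrho(y)$. This proves the upper bound.

For $Q\ge r$, a two-point law and a pointwise bound give
$$\sup_{\mathbb E\|D\|^p\le r^p}\mathbb E(D_1-Q)_+=r^p\sup_{t>Q}\frac{t-Q}{t^p}=c_pr^pQ^{1-p},$$
where $c_p>0$. Let $b$ bound the norms of all centers, and take $h=(\xi_1-Q)_+$ with $Q$ large. Then $R_y(h)\ge c_p\varrho(y)^p(Q+b)^{1-p}$. Minkowski's inequality gives $\bar R_\alpha(h)\le c_p\bar\varrho^{\,p}(Q-b)^{1-p}$. Let $Q\to\infty$, and then minimize $\bar\varrho$ over representations of $y$. ∎

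## EC.3. Proofs of Section 5

Demand is served in order of decreasing margin. Let $A_{jk}$ contain the $k$ locations with the largest margins for customer $j$. Let $\delta_{jk}\ge0$ be the difference between the $k$th and $(k+1)$th largest margins, with the $(n+1)$th set to zero. Then
$$\pi_j(S,\xi)=\sum_k\delta_{jk}\min\{\xi,C(S\cap A_{jk})\}.\tag{7}$$
We call each pair $(j,k)$ a *layer*. Define the increasing concave function
$$s(z)=z\quad(0\le z\le1/2),\qquad s(z)=1-\frac1{4z}\quad(z>1/2).$$

**Lemma EC.2** (Scarf 1958). *Let $p=\mu^2/(\mu^2+\sigma^2)$. Every $\xi\ge0$ with mean $\mu$ and variance at most $\sigma^2$ satisfies $\mathbb E\min\{\xi,q\}\ge\mu\,s(pq/\mu)$. One such law has $\mathbb E\min\{\xi,q\}=\min\{\mu,pq\}$ for all $q\ge0$.*

*Proof.* For $q>0$ and $\lambda\in[0,1]$, we have $\min\{\xi,q\}\ge\lambda\xi-\lambda^2\xi^2/(4q)$. Take expectations with $\lambda=\min\{1,2pq/\mu\}$. For the second claim, put mass $p$ at $\mu/p$ and the rest at zero. ∎

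### EC.3.1. The Price of Ignoring Dependence

*Proof of Theorem 4.* Fix $S$ and a customer with moments $\mu=\mu_j(S)$ and $\sigma^2=\sigma_j^2(S)$. If $\xi$ is feasible for these moments, then $(\bar\mu/\mu)\xi\le\xi$ is feasible for $(\bar\mu,\bar\sigma^2)$. Thus $W_0\le W$.

Conversely, let $\xi$ be feasible for $(\bar\mu,\bar\sigma^2)$. Put
$$t=\frac{\mu^2\bar\sigma^2}{\bar\mu^2\sigma^2}\in[1,\kappa],\qquad F(q)=\mathbb E\min\{\xi,q\},\qquad q_0=\max\{q\ge0:q\le tF(q)\}.$$
Then $q_0=tF(q_0)\le t\bar\mu$. Define $\xi'$ by
$$\Pr[\xi'>q]=1\quad(q<q_0),\qquad \Pr[\xi'>q]=t\Pr[\xi>q]\quad(q\ge q_0).$$
This is a valid tail function, because $t\Pr[\xi>q]\le tF(q)/q<1$ for $q>q_0$. Integrating it and using the concavity of $F$ gives
$$\mathbb E\min\{\xi',q\}=\min\{q,tF(q)\},\qquad \mathbb E\xi'=t\bar\mu.$$
Jensen's inequality gives $\mathbb E\min\{\xi,q_0\}^2\ge(q_0/t)^2$. Therefore
$$\mathbb E\xi'^2=q_0^2+t\big(\mathbb E\xi^2-\mathbb E\min\{\xi,q_0\}^2\big)\le t\,\mathbb E\xi^2+t(t-1)\bar\mu^2,$$
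so $\operatorname{Var}\xi'\le t\bar\sigma^2$.

Let $b=\mu/(t\bar\mu)=\bar\mu\sigma^2/(\mu\bar\sigma^2)\le1$. Then $b\xi'$ has mean $\mu$ and variance at most $\sigma^2$. By (7), its expected profit is at most $t$ times that of $\xi$. Hence $W\le\kappa W_0$.

For tightness, take $d=1$, one customer with $\bar\mu=1$, and two locations of capacity $1/2$. The first has margin $1$ and no impact. The second has a margin slightly below $1$ and impacts $(\rho_\mu,\rho_\sigma)$. The first is optimal under every decision-independent ambiguity set. By Lemma EC.2, the worst-case sales of the two locations are
$$\omega_0=\frac1{2(1+\bar\sigma^2)},\qquad \omega_1=\frac1{2(1+\bar\sigma^2/\kappa)}.\tag{8}$$
Their ratio $\omega_0/\omega_1$ tends to $1/\kappa$ as $\bar\sigma\to\infty$. ∎

### EC.3.2. Hardness

A cardinality constraint allows a solution to spend its whole budget on many labels of a few vertices. We use expansion to make this unprofitable.

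**Lemma EC.3.** *Fix $\delta_0,\lambda>0$ and an integer $T\ge1$. The Fact also holds for weighted instances, with polynomially many edges, that have the following properties.*

*(i) Both endpoints of a random edge are uniformly distributed, and $|U|=T|V|=N^{1+o(1)}$.*

*(ii) If $A\subseteq U$ and $B\subseteq V$ have relative sizes $a$ and $b$, then $\Pr[u\in A,v\in B]\le ab+\lambda\sqrt{ab}$.*

*Proof.* Replace each $u$ by $T\deg u$ copies and each $v$ by $\deg v$ copies. Draw an original edge, and then independent uniform copies of its endpoints. This gives (i). The value is unchanged, because a labeling of the copies is a randomized labeling of the original instance.

Next, take a regular multigraph on the new set $U$, of constant degree $D$, whose transition matrix $P$ has all nontrivial eigenvalues at most $\lambda$ in absolute value. Such graphs are constructible in polynomial time by adding loops to expanders and taking powers (see Dinur 2007).

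A new label of $u'$ is a tuple in $\Sigma^D$, with one entry for each neighbor. To draw an edge, draw $e=(u,v)$ as before and then a random neighbor $u'$ of $u$. The new edge $(u',v)$ applies $\Pi_e$ to the entry for $u$.

Property (i) and satisfiability are preserved. A labeling of the new instance induces a random label for $u$, read at a random neighbor and independent of $v$. So the value does not increase.

Finally, let $g(u)=\Pr[v\in B\mid u]$. Under the uniform measure, $g$ has mean $b$ and $\|g\|_2^2\le b$. Hence
$$\Pr[u'\in A,v\in B]=\langle P1_A,g\rangle\le ab+\lambda\sqrt{ab}.\qquad∎$$

*Proof of Theorem 5.* Take an instance from Lemma EC.3 and set $d=|U|+|V|$. The locations are *servers* $(u,\ell)\in U\times\Sigma$ and *attractors* $(v,t)\in V\times\Gamma$, each of capacity $1/2$.

For each edge $e=(u,v)$ and each $t\in\Gamma$, create a customer with $\bar\mu=1$ and a common $\bar\sigma\ge1$. Its margin is $\Pr[e]$ at each server $(u,\ell)$ with $\Pi_e(\ell)=t$, and zero elsewhere. Its only nonzero impacts are $(\rho_\mu,\rho_\sigma)$, at the attractor $(v,t)$.

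If the label cover value is $1$, open the locations of a satisfying labeling. Every edge then has a customer with an open server and an open attractor. Thus $W^*\ge\omega_1$, with $\omega_1$ as in (8).

Now take any feasible $S$. Let $a_u$ and $b_v$ count its locations at $u$ and at $v$, and put $B=T+1$. For a random edge,
$$\mathbb Ea_u\le1+1/T\le B,\qquad \mathbb Eb_v\le B.$$
Let $M_e$ count the customers of $e$ that have both an open server and an open attractor. Each server at $u$ serves exactly one customer of $e$, so $M_e\le\min\{a_u,b_v\}$.

A customer with $k$ open servers and a closed attractor has worst-case sales at most $k\omega_0$, by Lemma EC.2. Every customer has worst-case sales at most $1+\rho_\mu$. Therefore
$$W(S)\le(1+1/T)\,\omega_0+(1+\rho_\mu)\,\mathbb EM_e.\tag{9}$$

Suppose that the label cover value is at most $\delta_0$. Give each vertex a uniformly random open label, if it has one. An edge with $M_e\ge1$ and $a_u,b_v\le H$ is then satisfied with probability at least $H^{-2}$. Markov's inequality gives
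$$\Pr[M_e\ge1]\le2B/H+H^2\delta_0.$$
For an integer $J\ge1$, property (ii), Markov's inequality, and the Cauchy–Schwarz inequality give
$$\sum_{k>J}\Pr[M_e\ge k]\le\sum_{k>J}\frac{B^2}{k^2}+\lambda\sum_{k\ge1}\sqrt{\Pr[a_u\ge k]\Pr[b_v\ge k]}\le\frac{B^2}J+\lambda B.$$
Combining these bounds,
$$\mathbb EM_e\le J\Big(\frac{2B}H+H^2\delta_0\Big)+\frac{B^2}J+\lambda B.\tag{10}$$

Choose $\bar\sigma$ and $T$ so that $(1+1/T)\omega_0\le(1/\kappa+\varepsilon/2)\omega_1$. Then choose $J$, $H$, $\delta_0$, and $\lambda$, in this order, so that the right side of (10) is below $\tau=\varepsilon\omega_1/(2+2\rho_\mu)$.

For a satisfiable formula, (9) shows that any set of value at least $(1/\kappa+\varepsilon)W^*$ has $\mathbb EM_e\ge\tau$. For an unsatisfiable formula, every feasible set has $\mathbb EM_e<\tau$. This decides satisfiability. There are $N^{1+o(1)}$ locations, which gives the ETH statement.

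It remains to supply a maximizer of $W_0$. Lemma EC.2 gives $W_0(S)\le\omega_0d/|U|$ for every feasible $S$. Since $\bar\sigma\ge1$, the same lemma gives equality for any $d$ servers with at most two at each vertex. ∎

### EC.3.3. Algorithms

For $x\in[0,1]^n$, let $S_x$ contain each location $i$ independently with probability $x_i$. For $g\in[0,1]^n$,
$$\mathbb E\min\{1,g(S_x)\}\ge1-\prod_i(1-g_ix_i)\ge1-e^{-g(x)}.\tag{11}$$

**Lemma EC.4.** *Suppose that each layer has an efficiently computable set function $F$, an explicit concave piecewise-linear function $L\ge0$, and a vector $g\in[0,1]^n$, with the following properties.*

*(i) For all $S$, $\ W(S)\ge\sum\delta_{jk}\bar\mu_jF_{jk}(S)$ and $\alpha^*W(S)\le\sum\delta_{jk}\bar\mu_jL_{jk}(1_S)$.*

*(ii) For all $x\in[0,1]^n$, $\ \mathbb EF(S_x)\ge L(x)$.*

*(iii) For all $S$, $\ \frac12\min\{1,g(S)\}\le F(S)\le\kappa\min\{1,g(S)\}$.*

*Then, for fixed $\varepsilon\in(0,1)$, expected value $(1-\varepsilon)^2\alpha^*W^*$ is attainable in randomized polynomial time.*

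*Proof.* If $d<4\kappa/\varepsilon^3$, maximize $\sum\delta_{jk}\bar\mu_jF_{jk}$ by enumeration. Property (i), with (ii) at integer points, gives the claim.

Otherwise, let $x^*$ maximize $\sum\delta_{jk}\bar\mu_jL_{jk}(x)$ over $x\in[0,1]^n$ with $\sum_ix_i\le d$. Put $x=(1-\varepsilon)x^*$. Return $S_x$ if it is feasible, and the empty set otherwise. Concavity gives $L(x)\ge(1-\varepsilon)L(x^*)$.

Chebyshev's inequality gives $\Pr[|S_x|\ge d]\le\tau$, where $\tau=1/(\varepsilon^2d)$. By independence, $\Pr[i\in S_x,\ |S_x|>d]\le\tau x_i$. Property (iii) and (11) then give
$$\mathbb E\big[F(S_x);\,|S_x|>d\big]\le\kappa\tau\min\{1,g(x)\}\le4\kappa\tau\,\mathbb EF(S_x)\le\varepsilon\,\mathbb EF(S_x).$$
Summing over layers proves the claim. ∎

*Proof of Theorem 6(a).* Hardness is Theorem 5. The hypothesis is equivalent to $1+\rho_\mu\le\kappa/4$, so $\kappa\ge4$. We verify Lemma EC.4 for one layer and drop its indices.

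*Step 1: bounds on the layer.* Let $p(S)=\mu(S)^2/(\mu(S)^2+\sigma^2(S))$, $\bar p=p(\emptyset)$, and $\theta(S)=p(S)/\bar p$. Put $z_i=\bar pC_i/\bar\mu$ for $i\in A$, and $z_i=0$ otherwise. Define
$$F(S)=s\big(\theta(S)z(S)\big),\qquad U(S)=\min\{1/4,\ \theta(S)z(S)/\kappa\}.$$
Since $s$ is concave with $s(0)=0$, the function $\mu\mapsto\mu s(r/\mu)$ is nondecreasing. Also $\bar\mu\le\mu(S)\le\kappa\bar\mu/4$. Lemma EC.2 and (7) therefore give
$$\sum\delta_{jk}\bar\mu_jF_{jk}(S)\le W(S)\le\kappa\sum\delta_{jk}\bar\mu_jU_{jk}(S).\tag{12}$$

*Step 2: a linear measure of attraction.* Put $\beta=1-\bar p$ and
$$\psi=\frac{(1+u^\mu(S))^2}{1-u^\sigma(S)},\qquad v=2u^\mu(S)+u^\sigma(S).$$
Direct calculation gives
$$1-\frac1\theta=\beta\Big(1-\frac1\psi\Big),\qquad \frac v{1+v}\le1-\frac1\psi\le v,\qquad 1\le\theta\le\psi\le\kappa.$$
In particular, (iii) holds with $g_i=\min\{1,z_i\}$.

Define $\chi_i=\min\{1,2\beta(2u_i^\mu+u_i^\sigma)\}$ if $\beta\ge2/3$, and $\chi_i=0$ otherwise. Let $Y(S)=\min\{1,\chi(S)\}$. We claim that
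$$\theta(S)>\kappa/2\ \Longrightarrow\ \chi(S)\ge1,\qquad\text{and}\qquad\theta(S)\ge1+0.4\,Y(S).\tag{13}$$
If $\theta>\kappa/2$, then $\beta v>1-2/\kappa\ge1/2$ and $\beta>(\kappa-2)/(\kappa-1)\ge2/3$. This proves the implication. The inequality is immediate if $\beta<2/3$. Otherwise $\beta v\ge Y/2$, and
$$\theta\ge1+\frac{\beta v}{1+(1-\beta)v}\ge1+\frac{\beta v}{1+\beta v/2}\ge1+\frac{Y/2}{1+Y/4}\ge1+0.4Y.$$

*Step 3: the relaxation.* Put $z_i'=\min\{z_i,1/4\}$ and $z_i''=\min\{z_i,1/2\}$. Define
$$L(x)=\min\Big\{\frac14,\ z'(x),\ \frac12z''(x)+\frac18\chi(x)\Big\}.$$
We have $U(S)\le\min\{1/4,z(S)\}\le z'(S)$. If $\theta(S)\le\kappa/2$, then $U(S)\le z''(S)/2$. Otherwise $\chi(S)\ge1$, and $U(S)\le\min\{1/4,z(S)\}\le z''(S)/2+1/8$. Thus $U(S)\le L(1_S)$, and (12) gives (i) with $\alpha^*=1/\kappa$.

*Step 4: rounding.* For numbers $b_i\in[0,1/2]$ with sum $Z$, we have
$$s(Z)\ge Z-\sum_{i<i'}b_ib_{i'}.\tag{14}$$
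This is clear for $Z\le1/2$. For $Z>1/2$,
$$Z-s(Z)=\frac{(Z-1/2)^2}Z\le\frac{Z(Z-1/2)}2\le\sum_{i<i'}b_ib_{i'}.$$

Fix $x$ and write $L=L(x)\le1/4$. Suppose first that $z''(x)\ge1.2L$. Scale $z''$ down to a vector $b$ with $b(x)=1.2L$. By (14) and independence,
$$\mathbb EF(S_x)\ge1.2L-0.72L^2\ge L.$$

Suppose instead that $z''(x)<1.2L$. Then $\chi(x)\ge3.2L$. By (11) and $L\le1/4$,
$$\bar Y:=\mathbb EY(S_x)\ge1-e^{-3.2L}\ge2L.$$
Scale $z'$ down to a vector $b$ with $b(x)=L$. Let $X_1=b(S_x)$, let $X_2$ be the sum of $b_ib_{i'}$ over pairs $i<i'$ in $S_x$, and write $Y=Y(S_x)$. Apply (13), and then (14) to the numbers $(1+0.4Y)b_i\le1/2$. Since $(1+0.4Y)^2\le1+0.96Y$,
$$F(S_x)\ge X_1-X_2+Y\,(0.4X_1-0.96X_2).$$

We have $\mathbb EX_1=L$ and $\mathbb EX_2\le L^2/2$. Put $Y_i=\mathbb EY(S_x\cup\{i\})\ge\bar Y$. Then
$$\mathbb E[YX_1]=\sum_ix_ib_iY_i\ge\bar YL.$$
The set function $Y$ is submodular, so $\mathbb EY(S_x\cup\{i,i'\})\le Y_i+Y_{i'}-\bar Y$. Summing over pairs gives
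$$\mathbb E[YX_2]\le L\,\mathbb E[YX_1]-\bar YL^2/2.$$
Since $0.4-0.96L>0$, these bounds yield
$$\mathbb EF(S_x)\ge L-\frac{L^2}2+\bar YL\,(0.4-0.48L)\ge L-\frac{L^2}2+0.56L^2\ge L.$$
This proves (ii), and Lemma EC.4 applies. ∎

*Proof of Theorem 6(b).* Write $\rho=\rho_\mu$. With infinite capacities, a layer contributes exactly $\delta\bar\mu F(S)$, where
$$F(S)=1_{\{S\cap A\ne\emptyset\}}\big(1+u^\mu(S)\big).$$
Put $t=\min\{1,\sum_{i\in A}x_i\}$, $r=\min\{\rho t,u^\mu(x)\}$, and $L(x)=\alpha^*(t+r)$. Then $L(1_S)=\alpha^*F(S)$, which gives (i). Property (iii) holds with $g=1_A$.

For (ii), we may assume $t>0$. Increasing functions of independent variables are positively correlated, so $\mathbb EF(S_x)\ge(1-e^{-t})(1+r)$. Because $t\le1$ and $r\le\rho t$,
$$\frac{\mathbb EF(S_x)}{t+r}\ge\frac{1-e^{-t}}t\cdot\frac{1+\rho t}{1+\rho}.$$
The bounds $\alpha^*\le1/(1+\rho)$ and $\alpha^*\le1-1/e$ give, in turn,
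$$\frac{1+\rho t}{1+\rho}\ge\alpha^*+(1-\alpha^*)t\ge\alpha^*\Big(1+\frac t{e-1}\Big).$$
The convex function $t/(1-e^{-t})$ lies below its chord $1+t/(e-1)$ on $[0,1]$. This proves (ii), and Lemma EC.4 gives the algorithm.

For hardness, the proof of Theorem 5 applies with infinite capacities, $\omega_0=1$, and $\omega_1=1+\rho$. It excludes the ratio $1/(1+\rho)+\varepsilon$. Zero impacts and margins in $\{0,1\}$ give maximum coverage, for which the ratio $1-1/e+\varepsilon$ is NP-hard (Feige 1998). ∎
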